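\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\BQ}{\textsc{BanditQ}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Vio}{\mathbb{V}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{\BQ{} Revisited: A Short Proof for\\ Fair Bandits with Guaranteed Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \BQ{} policy of Sinha (2024) learns a stochastic bandit while securing a prescribed reward rate for each arm. Its regret and rate violation are $O(T^{3/4})$ with full information and $\tilde O(T^{3/4})$ with bandit feedback. We give one short proof of both guarantees, for the same policy and the whole range of its trade-off parameter. The proof has a single unknown: the largest root-mean-square length of the virtual queue at a stopping time. This number controls both performance metrics and satisfies a quadratic inequality. No sequential inequality, preliminary queue estimate or auxiliary martingale is needed. With bandit feedback, the resulting bounds are also sharper than the original ones.
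\end{abstract}

\section{Introduction}
A bandit algorithm that only maximizes its total reward will eventually neglect every arm but the best. When the arms stand for people, each of them may be owed a minimum income. The learner must then share its plays without knowing how many plays it takes to deliver that income.

\textbf{Example:} A base station promises user $i$ a throughput of $\lambda_i$ over a channel with unknown success probability $\mu_i$. It has to give that user a fraction $\lambda_i/\mu_i$ of the slots, and it would like to spend the spare slots on the best channel.

\citet{sinha} proposed the \BQ{} policy for this problem. It stores the shortfall of each arm in a virtual queue, weights the rewards by the queue lengths, and passes them to an adversarial learner. The difficulty in its analysis is a circularity. The queues are short if the learner's regret is small, but that regret scales with the queues. In this paper we resolve the circularity in one step, for both feedback models.

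\subsection{Related Works}
The policy and the per-round inequality \eqref{drift} are due to \citet{sinha}, who builds on the drift-plus-penalty method of \citet{neely10}. The main results of that paper are its Theorem~2 (full information) and Theorem~5 (bandit feedback), and we know of no other proof of them. The first is proved by summing a self-bounding inequality over time, solving for the accumulated second moment of the queues, and substituting back. The second takes three passes (Propositions~4--6 there). One pass repeats this calculation starting from the crude bound $Q_i(t)\le t$. Another controls the maximum of the queues, using one martingale per arm, Doob's $L^2$ inequality and the orthogonality of martingale increments. The last pass bounds the regret.

The idea closest to ours is that of \citet{sinhavaze}. For adversarial constraints they use a non-decreasing queue, so its past values are bounded by its present value and the analysis becomes a scalar inequality. The queues of \BQ{} are not monotone, and our supremum over stopping times serves as a substitute. The first-passage estimate \eqref{max} is classical, being the simplest case of the inequality of \citet{lenglart}.

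Better rates are known for other policies. \citet{baudry} treat the same bandit problem with optimistic and pessimistic estimates of the means. \citet{yu} and \citet{aggarwal} obtain $\tilde O(\sqrt T)$ bounds in constrained online convex optimization, using exponential potentials and regularized queues. These results do not give bounds for \BQ.

\subsection{Our contributions}
\begin{enumerate}
\item We deduce both main theorems of \citet{sinha} from one quadratic inequality (Proposition~\ref{core}). With full information, this removes the second summation over time and the back-substitution. The larger saving is with bandit feedback, where the three passes are replaced by one use of Chebyshev's inequality.
\item The bandit bounds improve. At $V=\sqrt T$, the regret drops from $\tilde O(N^{3/4}T^{3/4})$ to $\tilde O(N^{1/2}T^{3/4})$. At $V=0$, the violation drops from $\tilde O(N^{3/8}T^{5/8})$ to $\tilde O(\sqrt{NT})$.
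\item The proof is self-contained. Like the original, it uses one regret bound for each of the two unconstrained learners. The original quotes such bounds from the literature. We prove ours in the Appendix, because the published bandit bound is stated only for rewards fixed in advance.
\end{enumerate}

\section{Problem formulation}
There are $N$ arms and $T$ rounds. The reward vectors $r(t)\in[0,1]^N$ are i.i.d.\ with unknown mean $\mu$. Let $\F_t$ be generated by the rewards and plays of the first $t$ rounds, so that $r(t)$ is independent of $\F_{t-1}$. On round $t$, the policy uses its past observations to pick a point $x(t)$ of the probability simplex $\Delta_N$. Given $\F_{t-1}$ and $r(t)$, the played arm $I_t$ has law $x(t)$. We write $X(t)$ for the indicator vector of $I_t$. The policy then sees $r(t)$ (\emph{full information}) or only $r_{I_t}(t)$ (\emph{bandit feedback}).

\paragraph{Fairness constraints:} Each arm has a target rate $\lambda_i\ge0$, which is zero outside a protected set $\mathcal P$. The only assumption is that
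\[
\Omega=\{x\in\Delta_N:\ \mu_ix_i\ge\lambda_i\ \text{ for all } i\}
\]
is non-empty. In particular, $\sum_i\lambda_i\le1$.

\paragraph{Offline Benchmark and Performance Metric:} Fix a maximizer $x^*$ of $\ip{\mu}{x}$ over $\Omega$. The worst-case regret and the rate violation are
\[
\Reg_T=\E\sum_{t=1}^T\ip{r(t)}{x^*-X(t)},\qquad
\Vio(T)=\max_{i\in\mathcal P}\,\E\sum_{t=1}^T\big(\lambda_i-r_i(t)X_i(t)\big).
\]
Both are at most $T$, and neither changes if $X(t)$ is replaced by $x(t)$.

\paragraph{Notation:} The norm $\|\cdot\|$ is Euclidean. The symbol $O$ hides absolute constants, and $\tilde O$ also hides powers of $\log(eT)$. A \emph{stopping time} is a random $\tau\in\{0,\dots,T\}$ such that $\{t\le\tau\}\in\F_{t-1}$ for every $t\ge1$.

\section{\BQ{} policy with full information feedback}
Given a parameter $V\ge0$, the policy starts from $Q(0)=0$ and forms the queues and surrogate rewards
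\begin{equation}\label{queue}
Q_i(t)=\big(Q_i(t-1)+\lambda_i-r_i(t)y_i(t)\big)^+,\qquad
g_i(t)=\big(Q_i(t-1)+V\big)r_i(t).
\end{equation}
Here $y(t)=x(t)$ with full information, and $y(t)=X(t)$ with bandit feedback. With full information, $x(1)$ is uniform and the learner is adaptive gradient ascent:
\begin{equation}\label{oga}
x(t+1)=\Pi_{\Delta_N}\Big(x(t)+\frac{g(t)}{\sqrt{2A_t}}\Big),\qquad A_t=\sum_{s\le t}\|g(s)\|^2,
\end{equation}
where $\Pi_{\Delta_N}$ is the Euclidean projection and no step is taken while $A_t=0$. The following bound is standard \citep[see][]{orabona}, and Appendix~\ref{app-oga} recalls its proof.

\begin{lemma}\label{lem-oga}
For any vectors $g(1),\dots,g(T)$ and any $n\le T$, the iterates \eqref{oga} satisfy
$\sum_{t\le n}\ip{g(t)}{x^*-x(t)}\le3\sqrt{A_T}$.
\end{lemma}

\subsection{Analysis}
We measure the queues and the learner's regret at their worst stopping times:
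\[
m=\sup_\tau\sqrt{\E\|Q(\tau)\|^2},\qquad
R=\sup_\tau\,\E\sum_{t\le\tau}\ip{g(t)}{x^*-y(t)}.
\]
Both are finite, since the variables involved are bounded. The next result applies to either feedback model and to any learner.

\begin{proposition}\label{core}
If $R\le am+b$ for some $a,b\ge0$, then
\[
\Vio(T)\le m\le2a+\sqrt{2(V+1)T+2b},\qquad V\,\Reg_T\le T+am+b.
\]
\end{proposition}

\begin{proof}
Square the recursion \eqref{queue} and sum over $i$, using $\sum_i(\lambda_i-r_iy_i)^2\le\sum_i(\lambda_i^2+y_i^2)\le2$. Halving and adding $V\ip{r(t)}{x^*-y(t)}$ to both sides gives
\begin{multline}\label{drift}
\tfrac12\|Q(t)\|^2-\tfrac12\|Q(t-1)\|^2+V\ip{r(t)}{x^*-y(t)}\\
\le1+\ip{g(t)}{x^*-y(t)}+\sum_iQ_i(t-1)\big(\lambda_i-r_i(t)x_i^*\big).
\end{multline}
Given $\F_{t-1}$, the last sum has non-positive mean, because $\lambda_i\le\mu_ix_i^*$. For a stopping time $\tau$, multiply \eqref{drift} by the indicator of $\{t\le\tau\}\in\F_{t-1}$, take expectations and sum over $t$:
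\begin{equation}\label{stopped}
\tfrac12\E\|Q(\tau)\|^2+V\,\E\sum_{t\le\tau}\ip{r(t)}{x^*-y(t)}\le T+R\le T+am+b.
\end{equation}
The choice $\tau=T$ gives the regret bound. For every $\tau$, the second term on the left is at least $-VT$. Taking the supremum over $\tau$ therefore yields
\[
m^2\le2am+2(V+1)T+2b,
\]
which gives the bound on $m$. Finally, dropping the positive part in \eqref{queue} shows that
\begin{equation}\label{deficit}
\sum_{s\le t}\big(\lambda_i-r_i(s)y_i(s)\big)\le Q_i(t),
\end{equation}
so $\Vio(T)\le\max_i\E Q_i(T)\le m$.
\end{proof}

We can now prove Theorem~2 of \citet{sinha}.

\begin{theorem}\label{thm-full}
With full information and any $V>0$, the \BQ{} policy satisfies
\[
\Reg_T\le\frac{31\,T}{\sqrt V}+3\sqrt{NT},\qquad
\Vio(T)\le6\sqrt T+\sqrt{2(V+1)T+6V\sqrt{NT}}.
\]
For $V\ge1$ and $N\le T$, the second bound is at most $10\sqrt{VT}$. In particular, for $N\le T$ and $V=\sqrt T$ we have $\Reg_T=O(\max(T^{3/4},\sqrt{NT}))$ and $\Vio(T)=O(T^{3/4})$.
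\end{theorem}

\begin{proof}
\textbf{1. Bounding the rate violation.} We have $\|g(t)\|\le\|Q(t-1)\|+V\sqrt N$, and hence $\E\|g(t)\|^2\le(m+V\sqrt N)^2$. Lemma~\ref{lem-oga} and Jensen's inequality give
\begin{equation}\label{R-full}
R\le3\sqrt T\,m+3V\sqrt{NT}.
\end{equation}
Proposition~\ref{core} now bounds $m$, and with it $\Vio(T)$, by the stated expression.

\textbf{2. Bounding the regret.} If $V<1$ or $N>T$, the claimed bound exceeds $T$. Otherwise $m\le10\sqrt{VT}$, and Proposition~\ref{core} gives $V\,\Reg_T\le T+30T\sqrt V+3V\sqrt{NT}$.
\end{proof}

\paragraph{Remarks:} The conditions $V\ge1$ and $N\le T$ serve only to abbreviate the violation bound to $O(\sqrt{VT})$. They are implicit, up to constants, in the original proof, which absorbs the terms $t$ and $V\sqrt{Nt}$ into $O(Vt)$. Inequality \eqref{deficit} remains true if the sum starts at any round, so our violation bounds hold on every interval of rounds.

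\section{\BQ{} policy with bandit feedback}
Now $y(t)=X(t)$, so the queues and the number $g_{I_t}(t)$ can be computed from the observed reward. The policy passes $g_{I_t}(t)$ to the scale-free bandit learner of \citet{putta}, which chooses $x(t+1)$. Appendix~\ref{app-bandit} describes this learner and proves the following bound, in which queues and constraints play no part.

\begin{lemma}\label{lem-bandit}
Let $N\le T$ and $\rho=11\sqrt{NT}\log(eT)$. Run the learner on bounded non-negative vectors $g(t)$, each determined by $\F_{t-1}$ and $r(t)$, and put $G=\max_{t\le T}\|g(t)\|_\infty$. For every stopping time $\tau$,
\[
\E\sum_{t\le\tau}\ip{g(t)}{x^*-X(t)}\le\rho\,(1+\E G).
\]
\end{lemma}

\subsection{Analysis}
The learner's regret now involves the maximum of the queues over time. This term is the reason for the three passes in the original proof. Here it is already controlled by $m$.

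\begin{theorem}\label{thm-bandit}
With bandit feedback and any $V>0$, the \BQ{} policy satisfies
\[
\Reg_T=\tilde O\Big(\frac{T\sqrt N}{\sqrt V}+\sqrt{NT}\Big),\qquad
\Vio(T)=\tilde O\big(\sqrt{(V+N)T}\big).
\]
The second bound also holds for $V=0$. In particular, $V=\sqrt T$ gives $\Reg_T=\tilde O(\sqrt N\,T^{3/4})$ and $\Vio(T)=\tilde O(T^{3/4}+\sqrt{NT})$.
\end{theorem}

\begin{proof}
Both bounds are trivial if $N>T$, so let $N\le T$.

\textbf{1. Bounding the rate violation.} Let $M=\max_{t\le T}\|Q(t)\|$. For $\ell>0$, let $\tau$ be the first round with $\|Q(t)\|\ge\ell$, or $T$ if there is none. Then $\ell^2\,\mathbb P(M\ge\ell)\le\E\|Q(\tau)\|^2\le m^2$, and so
\begin{equation}\label{max}
\E M\le\int_0^\infty\min\big(1,m^2/\ell^2\big)\,d\ell=2m.
\end{equation}
Since $G\le M+V$, Lemma~\ref{lem-bandit} gives
\begin{equation}\label{R-bandit}
R\le2\rho\,m+\rho(V+1).
\end{equation}
By Proposition~\ref{core}, $\Vio(T)\le m\le4\rho+\sqrt{2(V+1)(T+\rho)}=\tilde O(\sqrt{(V+N)T})$.

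\textbf{2. Bounding the regret.} If $V<N$, the claimed bound exceeds $T$. Otherwise $m=\tilde O(\sqrt{VT})$, and Proposition~\ref{core} gives $V\,\Reg_T\le T+2\rho m+\rho(V+1)=\tilde O(T\sqrt{NV}+V\sqrt{NT})$.
\end{proof}

\paragraph{Remarks:}
1. Theorem~5 of \citet{sinha} states that
\[
\Reg_T=\tilde O\Big(\max\Big(\frac{T\sqrt N}{\sqrt V},\frac{N^{3/4}T^{5/4}}{V},N\sqrt T\Big)\Big),\qquad
\Vio(T)=\tilde O\big(\max(\sqrt{VT},N^{1/4}T^{3/4})\big).
\]
These bounds are trivial for $N>T$. For $N\le T$ they follow from Theorem~\ref{thm-bandit}, since then $\sqrt{NT}\le N^{1/4}T^{3/4}$. The specialization of the regret bound to $V=\sqrt T$ is printed there without the tilde. We read it with the logarithms of the general bound from which it is derived.

2. We have used the surrogate rewards defined and analyzed in the text of \citet{sinha}. The pseudocode there weights $r_i(t)$ by the updated queue instead, and our proof covers that version too. It amounts to running the learner on
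\[
g_i'(t)=\Big(\big(Q_i(t-1)+\lambda_i-r_i(t)z_i\big)^++V\Big)r_i(t),
\]
where $z_i=x_i(t)$ with full information, and $z_i=1$ with bandit feedback (only coordinate $I_t$ is read). This vector is non-negative, is determined by $\F_{t-1}$ and $r(t)$, and satisfies $\|g'(t)-g(t)\|_\infty\le1$. Applying the lemmas to $g'$ gives \eqref{R-full} and \eqref{R-bandit} with $V+1$ in place of $V$ and an extra term $2T$. Only the constants in the final rates change.

\medskip
Inequality \eqref{stopped} also combines with a Lagrange multiplier argument of \citet{neely14}. The outcome, which is not needed above, is that \BQ{} attains $\tilde O(\sqrt T)$ bounds on every fixed instance. Appendix~\ref{app-instance} gives the proof.

\begin{proposition}\label{instance}
Let $\bar\mu=\max_i\mu_i$. Put $w_i=\bar\mu/\mu_i-1$ if $\lambda_i>0$, and $w_i=0$ otherwise. Let $V=\sqrt T$ and $B=(\|w\|+\sqrt N)\sqrt T$. With full information, $\Reg_T$ and $\Vio(T)$ are $O(B)$. With bandit feedback, $\Reg_T=\tilde O(\sqrt N B)$ and $\Vio(T)=\tilde O(B)$.
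\end{proposition}

\section{Conclusion and open problems}
Once the drift inequality is read at stopping times, both guarantees for \BQ{} follow from one quadratic inequality. The learner needs only a regret bound that is linear in the size of its rewards. We do not know whether the $T^{3/4}$ regret bound for this policy is tight when the instance may depend on $T$. It would also be interesting to find an equally short argument for bounds that hold with high probability.

\appendix
\section{Proof of Lemma \ref{lem-oga}}\label{app-oga}
Discard the initial rounds with $A_t=0$, which contribute nothing. Put $\eta_t=(2A_t)^{-1/2}$ and $d_t=\|x(t)-x^*\|^2\le2$. Since the projection is non-expansive,
\[
\ip{g(t)}{x^*-x(t)}\le\frac{d_t-d_{t+1}}{2\eta_t}+\frac{\eta_t}2\|g(t)\|^2
\le\frac{d_t-d_{t+1}}{2\eta_t}+\frac{\sqrt{A_t}-\sqrt{A_{t-1}}}{\sqrt2}.
\]
As $1/\eta_t$ is non-decreasing, the sum over $t\le n$ is at most $1/\eta_n+\sqrt{A_n/2}\le3\sqrt{A_T}$. \qed

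\section{The bandit learner and the proof of Lemma \ref{lem-bandit}}\label{app-bandit}
On the relative interior of $\Delta_N$, let $F(p)=-\sum_i\log(Np_i)\ge0$. Its Bregman divergence is $D(p,q)=\sum_ih(p_i/q_i)$, where $h(z)=z-1-\log z\ge0$. Set $S_0=1$, $\gamma_1=\frac12$, and $\gamma_t=\min(\frac12,\sqrt{N/(t-1)})$ for $t\ge2$. Written for rewards, Algorithm~1 of \citet{putta} with non-adaptive exploration is\footnote{The transcription in \citet[Algorithm~2]{sinha} places the factor $S_{t-1}/N$ outside the maximum defining $\delta_t$. We follow Putta and Agrawal, whose algorithm is the one specified in the text and used in the proof there.}
\begin{align*}
p(t)&=\arg\max_pH_{t-1}(p), & H_t(p)&=\sum_{s\le t}\ip{\hat g(s)}{p}-\frac{S_t}NF(p),\\
x_i(t)&=(1-\gamma_t)p_i(t)+\gamma_t/N, & \hat g_i(t)&=g_i(t)X_i(t)/x_i(t),\\
S_t&=S_{t-1}+\delta_t, & \delta_t&=\max_p\Big\{\ip{\hat g(t)}{p-p(t)}-\frac{S_{t-1}}ND(p,p(t))\Big\}\ge0.
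\end{align*}
Steps 1 and 3 below follow their analysis, which rests on \citet{derooij} and \citet{orabonapal}. Step 2 uses the familiar stability of the log-barrier \citep[see][]{weiluo}. Bounds of the same order are known for other scale-free learners \citep{hadiji,chen}.

\paragraph{1. Telescoping.} The maximizer $p(t)$ is interior, so $H_{t-1}(p)=\max H_{t-1}-\frac{S_{t-1}}ND(p,p(t))$. Also $H_t(p)\le H_{t-1}(p)+\ip{\hat g(t)}{p}$, because $\delta_tF\ge0$. Hence
\[
\max H_t\le\max H_{t-1}+\ip{\hat g(t)}{p(t)}+\delta_t,\qquad\max H_0=0.
\]
Let $u_i=(1-1/T)x_i^*+1/(NT)$, so that $F(u)\le N\log T$. Summing and using $H_n(u)\le\max H_n$ gives
\begin{equation}\label{ftrl}
\sum_{t\le n}\ip{\hat g(t)}{u-p(t)}\le S_T\log(eT)\qquad\text{for all } n\le T.
\end{equation}

\paragraph{2. Bounding $S_T$.} Put $K=G\sqrt{NT}$. We show that $S_T\le1+7K$ on every sample path, and we may assume $G>0$. Since $N\le T$, we have $x_i(t)\ge\gamma_t/N\ge1/(2\sqrt{NT})$. Therefore $\delta_t\le\hat g_{I_t}(t)\le2K$ on every round.

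Suppose now that $S_{t-1}\ge4K$. Put $\sigma=S_{t-1}/N\ge4K/N\ge4G$ and $\beta=\hat g_{I_t}(t)p_{I_t}(t)$. Then $\beta\le2G$, because $x_i(t)\ge p_i(t)/2$. Keeping only coordinate $I_t$ of $D$, we get
\[
\delta_t\le\max_{z>0}\{\beta(z-1)-\sigma h(z)\}=-\beta-\sigma\log\Big(1-\frac\beta\sigma\Big)\le\frac{\beta^2}\sigma\le\frac{G^2N}K=\frac KT,
\]
where we used $-\log(1-v)\le v+v^2$ for $0\le v\le\frac12$. Thus a round that starts with $S_{t-1}<4K$ ends with $S_t<6K$, and all later rounds together add at most $K$. This proves the claim.

\paragraph{3. Taking expectations.} Given $\F_{t-1}$ and $r(t)$, the event $\{t\le\tau\}$ and the vectors $g(t),p(t),x(t)$ are fixed, while $X(t)$ and $\hat g(t)$ have means $x(t)$ and $g(t)$. So the left side of Lemma~\ref{lem-bandit} equals
\[
\E\sum_{t\le\tau}\Big[\ip{\hat g(t)}{u-p(t)}+\ip{g(t)}{x^*-u}+\ip{g(t)}{p(t)-x(t)}\Big].
\]
Since $g(t)\ge0$, the last two terms are at most $G/T$ and $\gamma_tG$. They sum to at most $G(\frac32+2\sqrt{NT})\le4K$. By \eqref{ftrl} and Step 2, the whole expression is at most $(1+7\E K)\log(eT)+4\E K\le\rho(1+\E G)$. \qed

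\section{Proof of Proposition \ref{instance}}\label{app-instance}
We may assume $N\le T$, since otherwise $B>T$. Give mass $\lambda_i/\mu_i$ to each arm with $\lambda_i>0$, and add the remaining mass to a best arm. This distribution lies in $\Omega$, so $\ip{\mu}{x^*}\ge\bar\mu-\ip{w}{\lambda}$. Every $x\in\Delta_N$ satisfies $\sum_i(1+w_i)\mu_ix_i\le\bar\mu$, and hence
\[
\ip{\mu}{x^*-x}\ge-\sum_iw_i(\lambda_i-\mu_ix_i).
\]
Apply this to $x=x(t)$, and use $\E[r_i(t)y_i(t)\mid\F_{t-1}]=\mu_ix_i(t)$ together with \eqref{deficit}. The second term of \eqref{stopped} is then at least $-V\,\E\ip{w}{Q(\tau)}\ge-V\|w\|m$. Using this in place of $-VT$ in the proof of Proposition~\ref{core} gives
\[
\Vio(T)\le m\le2(a+V\|w\|)+\sqrt{2(T+b)},\qquad\Reg_T\le(T+am+b)/V.
\]
The claims follow on setting $V=\sqrt T$ and taking $a,b$ from \eqref{R-full} or \eqref{R-bandit}. \qed

\end{document}
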